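\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{bm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}\,}

\title{\LARGE \bf
A Short Proof of Truthful Consensus\\ for Gaussian Learning-Without-Recall
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of a theorem of Wang and Chazelle on memoryless
Bayesian agents in a changing network. If every agent hears the truth at
least once every $1/\gamma$ steps and listens to at most $d$ sources at a
time, then all beliefs converge to the truth almost surely, at the rate
$O(t^{-\gamma/2d})$ in expectation. The original argument combines
estimates on matrix products with a fourth-moment computation. We replace
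both by one scalar recurrence, obtained by counting the signals from the
truth as if they arrived at the steady rate $\gamma$. The same recurrence
improves the exponent to $\gamma/d$, which is optimal, and gives a
polynomial rate along almost every trajectory.
\end{abstract}

\section{Introduction}

Someone who consults a reliable source only now and then, and listens to
friends the rest of the time, gets most of her information secondhand.
If she weighs all reports equally, and her friends do the same, will the
group find out the truth? How long will it take?
The {\it Bayesian-Without-Recall} model of Rahimian and Jadbabaie~\cite{RJ}
makes these questions precise: each agent treats her current belief as a
prior, applies Bayes' rule to the latest signals, and then forgets them.

Wang and Chazelle~\cite{WC} answered both questions for Gaussian beliefs
in a network that may change at every step; see also~\cite{CW}. Assuming
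that each agent hears the truth at least once every $1/\gamma$ steps, they
proved almost sure convergence to the truth, with a rate of
$O(t^{-\gamma/2d})$ in expectation, where $d$ bounds the outdegrees.
Their proof has two parts. The first bounds products of substochastic
matrices over windows long enough for everyone to hear the truth. The
second propagates each noise term through these products and estimates the
fourth moment of the sum. We know of no simpler proof in the literature.

The need for windows comes from the fact that the largest error may fail
to shrink in a given step. We remove this difficulty by a change of
normalization. An agent's mean is a fraction: apart from her prior, it is
the sum of the signals she has heard divided by their number. We subtract
the noise from the numerator. In the denominator, we replace the number of
signals from the truth by its lower bound $\gamma t-1$. The largest of the
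new fractions contracts at {\em every} step, whoever hears the truth, up
to an error controlled by plain averages of independent Gaussians. Both
parts of the theorem follow from this. The only outside facts we use are
Bernoulli's inequality, the Gaussian tail bound, and the Borel--Cantelli
lemma.

\medskip
\noindent
\textbf{Further background.} \
After~\cite{WC}, the closest work is that of Wang~\cite{W} on the
noiseless dynamics. He writes the update as a running sum when the graph
is fixed, as we do for all graph sequences, and he obtains the sharp
exponent for periodic sequences by means of matrix products.
Nedi\'c, Olshevsky, and Uribe~\cite{NOU} also track precision-weighted
means, for a different Gaussian update rule.
Subtracting the averaged noise before applying a maximum-norm contraction
is a standard step in stochastic approximation~\cite{T}, and our scalar
recurrence is of the kind treated by Chung~\cite{C}.
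Time-varying norms are a familiar way to turn contraction over a window
into contraction at each step; see~\cite{A} for a recent quadratic example.
What we add is the choice of denominator~\eqref{eq:q} and the proof it
leads to. No result from these papers is assumed.

\medskip
\noindent
\textbf{Organization.} \
Section~\ref{sec:model} recalls the model and states the theorem.
Section~\ref{sec:mean} proves a deterministic inequality and reads off the
rate in expectation. Section~\ref{sec:real} applies the same inequality to
the random process and closes with an example showing that the exponent
is optimal.

\section{Preliminaries}\label{sec:model}

\subsection{The Model}

The setting is that of~\cite{WC}. There are $n$ learners, labeled
$1,\dots,n$, and an agent $0$ who holds the {\em truth}, a real number
that we take to be $0$. At time $t=0,1,\dots$, learner $i$ has the belief
$\mathcal{N}(x_{t,i},\tau_{t,i}^{-1})$. The initial means $x_{0,i}$ are
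given, and $\tau_{0,i}=\sigma_0^{-2}$. The belief of agent $0$ is always
the point mass at $x_{t,0}=0$.

Who listens to whom is specified by directed graphs $G_0,G_1,\dots$ on
$\{0,\dots,n\}$: an edge $(i,j)$ of $G_t$ means that $i$ hears $j$ at
time $t$. The sequence is fixed. (If it is random and independent of the
sampling below, we condition on it.) We write $d_{t,i}$ for the outdegree
of learner $i$ in $G_t$, $d$ for the largest of these numbers, and
$N_{t,i}$ for the set of {\em learners} that $i$ hears at time $t$.
Throughout, $i$ ranges over $1,\dots,n$ and $\|\cdot\|$ is the maximum
norm.

\subsection{Information Transfer}

At time $t$, every agent $j$ draws a fresh sample from her belief, adds
independent $\mathcal{N}(0,\sigma^2)$ noise, and reports the result
$a_{t,j}$ to those who hear her. We also allow the reports of agent $0$ to
be noiseless, as they are in~\cite[Eq.~(2)]{WC}; the proof covers both
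conventions.

\subsection{Updating Beliefs}

Set $p_{t,i}:=\sigma^2\tau_{t,i}$ and $c:=p_{0,i}=\sigma^2/\sigma_0^2$.
The Bayesian update is
\begin{equation}\label{eq:single}
\begin{split}
p_{t+1,i}&=p_{t,i}+d_{t,i},\\
p_{t+1,i}\,x_{t+1,i}&=p_{t,i}\,x_{t,i}+\sum_{j:\,(i,j)\in G_t}a_{t,j}.
\end{split}
\end{equation}
In particular, the precisions are nonrandom and nondecreasing. Call
$a_{t,j}-x_{t,j}$ the {\em noise} of the signal $a_{t,j}$. Given the past,
the noises at time $t$ are independent centered Gaussians with nonrandom
variances, each at most $\sigma_0^2+\sigma^2$. Since this conditional law
does not depend on the past, the noises are independent across all $t$
and $j$.

\subsection{Expressing the Dynamics as a Running Sum}

Let $S_{t,i}$ be the total noise in the $p_{t,i}-c$ signals that $i$ hears
before time $t$, and put $z_{t,i}:=p_{t,i}\,x_{t,i}-S_{t,i}$.
Summing~\eqref{eq:single} over time and using $x_{s,0}=0$, we get
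\begin{equation}\label{eq:sum}
z_{t,i}=c\,x_{0,i}+\sum_{s<t}\,\sum_{j\in N_{s,i}}x_{s,j}.
\end{equation}
Following~\cite{WC}, we call $\bm{x}_t:=(x_{t,1},\dots,x_{t,n})$ the
{\em mean process} and $\bm{y}_t:=\E\bm{x}_t$ the
{\em expected mean process}.

\subsection{The Results}

{\em Truthful consensus} means that all the means $x_{t,i}$ and all the
variances $\tau_{t,i}^{-1}$ tend to zero. Fix $0<\gamma\le 1$ and let
$\kappa:=\lfloor 1/\gamma\rfloor$.

\medskip
\noindent
{\em Truth-hearing assumption}: Each learner hears agent $0$ at least once
in any $\kappa$ consecutive steps.
\medskip

\begin{theorem}\label{thm:main}
If the truth-hearing assumption holds, then truthful consensus is reached
almost surely. Moreover:

\smallskip
\noindent
(i) $\|\bm{y}_t\|\le C\,\|\bm{x}_0\|\,t^{-\gamma/d}$ for $t\ge\kappa$,
where $C$ depends only on $\gamma$, $d$, and $\sigma_0/\sigma$.

\smallskip
\noindent
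(ii) If $0<\beta\le\gamma/d$ and $\beta<1/2$, then
$\|\bm{x}_t\|=O(t^{-\beta})$ almost surely, and
$\E\|\bm{x}_t\|=O(t^{-\beta})$.
\end{theorem}

\medskip
The main theorem of~\cite{WC} consists of almost sure truthful consensus
and part~(i) with the exponent $\gamma/2d$. Its authors remark that any
exponent below $\gamma/d$ can be reached with more work. Part~(ii) shows
that their rate also holds for the random process itself.\footnote{The
value $\beta=\gamma/2d$ is allowed in (ii) unless $\gamma=d=1$. In that
case the learners hear only the truth, so
$x_{t,i}=(c\,x_{0,i}+S_{t,i})/(c+t)$ and $\E\|\bm{x}_t\|=O(t^{-1/2})$
still holds. The corresponding almost sure bound is trivial if the truth
is reported without noise. Otherwise it is false, by the law of the
iterated logarithm.}

Replacing $\gamma$ by $1/\kappa\ge\gamma$ leaves the assumption unchanged
and strengthens the conclusions, so from now on $\gamma=1/\kappa$.

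\subsection{A Useful Inequality}

Before time $t$, each learner hears the truth at least
$\lfloor t/\kappa\rfloor\ge\gamma t-1$ times. Substituting this lower
bound for the actual count in $p_{t,i}$ gives the denominator
\begin{equation}\label{eq:q}
q_{t,i}:=c+\sum_{s<t}|N_{s,i}|+(\gamma t-1).
\end{equation}
For $t\ge\kappa$ the last term is nonnegative, so, with
$\delta:=\gamma\min\{c,1\}$,
\begin{equation}\label{eq:bounds}
\delta t\le q_{t,i}\le p_{t,i}\le c+dt\qquad(t\ge\kappa).
\end{equation}

\section{The Expected Mean Process Dynamics}\label{sec:mean}

For $t\ge\kappa$, we measure the error and the average noise by
$$
m_t:=\max_i\frac{|z_{t,i}|}{q_{t,i}}
\qquad\text{and}\qquad
\eta_t:=\max_i\frac{|S_{t,i}|}{p_{t,i}}.
$$
The next lemma involves no probability. We use it here with zero noise,
and in Section~\ref{sec:real} with the actual noise.

\medskip
\begin{lemma}\label{lem:main}
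Let $0<\beta\le\gamma/d$ and $C:=(3+c)d/\delta$. Whatever the values of
the noises, for all $t\ge\kappa$,
$$
\|\bm{x}_t\|\le\eta_t+
C\,t^{-\beta}\Bigl(m_\kappa+\sum_{s=\kappa}^{t-1}s^{\beta-1}\eta_s\Bigr).
$$
\end{lemma}

\medskip
\noindent{\em Proof.}
Since $x_{t,i}=(z_{t,i}+S_{t,i})/p_{t,i}$ and $q_{t,i}\le p_{t,i}$,
\begin{equation}\label{eq:xm}
\|\bm{x}_t\|\le m_t+\eta_t.
\end{equation}
From time $t$ to $t+1$, the numerator $z_{t,i}$ changes by
$\sum_{j\in N_{t,i}}x_{t,j}$, while the denominator $q_{t,i}$ grows by
$|N_{t,i}|+\gamma$. Hence
\begin{equation*}
\begin{split}
|z_{t+1,i}|&\le q_{t,i}\,m_t+|N_{t,i}|\,(m_t+\eta_t)\\
&\le (q_{t+1,i}-\gamma)\,m_t+d\,\eta_t.
\end{split}
\end{equation*}
Put $r_t:=t+1+c/d$, so that $\delta t\le q_{t+1,i}\le d\,r_t$
by~\eqref{eq:bounds}. Dividing by $q_{t+1,i}$ and maximizing over $i$,
we obtain
\begin{equation}\label{eq:rec}
m_{t+1}\le\Bigl(1-\frac{\beta}{r_t}\Bigr)m_t+\frac{d\,\eta_t}{\delta t}.
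\end{equation}
By Bernoulli's inequality,
$1-\beta/r_t\le(1+1/r_t)^{-\beta}=(r_t/r_{t+1})^{\beta}$.
Multiplying~\eqref{eq:rec} by $r_{t+1}^\beta$, which is at most
$(3+c)\,t^\beta$, therefore gives
$$
r_{t+1}^{\beta}\,m_{t+1}\le r_t^{\beta}\,m_t+C\,t^{\beta-1}\eta_t.
$$
This telescopes. As $r_t\ge t$ and $r_\kappa^\beta\le(3+c)\kappa\le C$,
the lemma follows from~\eqref{eq:xm}.
\hfill $\Box$

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:main}(i).}
Taking expectations in~\eqref{eq:single} shows that $\bm{y}_t$ is the
trajectory with all noises equal to zero. For this trajectory $\eta_t=0$,
and the lemma gives $\|\bm{y}_t\|\le C\,m_\kappa\,t^{-\gamma/d}$.
Each noiseless update is a convex combination of current means, so
$\|\bm{y}_s\|\le\|\bm{x}_0\|$ for all $s$. Comparing~\eqref{eq:sum}
with~\eqref{eq:q} then yields $m_\kappa\le\|\bm{x}_0\|$.
\hfill $\Box$

\section{The Mean Process Dynamics}\label{sec:real}

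By~\eqref{eq:bounds}, the variances $\tau_{t,i}^{-1}=\sigma^2/p_{t,i}$ are
$O(1/t)$. Almost sure truthful consensus is therefore a consequence of
part~(ii), for which we only need to bound $\eta_t$.

\medskip
\noindent{\em Proof of Theorem~\ref{thm:main}(ii).}
The sum $S_{t,i}$ has fewer than $p_{t,i}$ terms, which are independent
centered Gaussians of variance at most $\sigma_0^2+\sigma^2$.
By~\eqref{eq:bounds}, $S_{t,i}/p_{t,i}$ is thus a centered Gaussian of
variance at most $V/t$, where $V:=(\sigma_0^2+\sigma^2)/\delta$. Hence
$$
\E\eta_t\le n\sqrt{V/t},\qquad
\mathbb{P}[\eta_t>t^{-\beta}]\le 2n\,e^{-t^{1-2\beta}/(2V)}.
$$
Recall that $\beta<1/2$. By the second bound and the Borel--Cantelli
lemma, almost surely $\eta_t\le t^{-\beta}$ for all large $t$. By the
first bound, and because $m_\kappa$ is the largest absolute value of $n$
Gaussians, the random variable
$$
W:=m_\kappa+\sum_{s\ge\kappa}s^{\beta-1}\eta_s
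$$
has finite expectation, and so is almost surely finite.
Lemma~\ref{lem:main} gives $\|\bm{x}_t\|\le\eta_t+CWt^{-\beta}$, which is
$O(t^{-\beta})$ both almost surely and in expectation. This completes the
proof of Theorem~\ref{thm:main}.
\hfill $\Box$

\bigskip
We end by showing that the exponent in part~(i) cannot be improved, for
any $d$ and any $\gamma=1/\kappa$. The example is a variant of one
in~\cite{W}. Take $n=d+1$ learners, all with initial mean $1$. Each of
them hears the other $d$ at every step, except at the times $k\kappa-1$
($k=1,2,\dots$), when she hears the truth in place of one of them.
Then $p_{t,i}=c+dt$, and the learners always share the same expected mean.
By~\eqref{eq:single}, it changes only at the exceptional times, and
$$
y_{t,i}=\prod_{k=1}^{\lfloor t/\kappa\rfloor}
\Bigl(1-\frac{1}{c+d\kappa k}\Bigr)=\Theta\bigl(t^{-\gamma/d}\bigr),
$$
since the $k$-th factor is positive and has logarithm
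$-1/(d\kappa k)+O(k^{-2})$.

\end{document}
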